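\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\T}{\mathsf T}
\newcommand{\D}{\mathcal D}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\dl}{\partial_\lambda}

\begin{document}

\title{Exact Minimax Sequential Testing of Composite Hypotheses\\ for Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process is observed at a constant cost per unit time in order to decide whether its intensity $\la$ exceeds a given level $k$. No prior is available, and $\la$ may be any nonnegative number. When the loss from a wrong decision is proportional to $|\la-k|$, we solve the minimax problem exactly for every cost of observation. The least favorable distribution is unique and has two atoms. The minimax test is unique and is a sequential probability ratio test, in some cases preceded by a coin toss. The result persists when a high intensity is the more costly one to miss, but it fails when the losses are sufficiently unbalanced in the other direction. We also solve the problem for increasing pure jump L\'evy processes with bounded jumps and unknown L\'evy measure, and for the Wiener process with asymmetric concave losses.
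\end{abstract}

\paragraph{MSC codes} Primary: 62L10, 62C20. Secondary: 60G40, 60G51.

\section{Introduction}

Suppose that a Poisson process $X$ is observed in real time and that we must decide whether its intensity is low or high. If there are only two candidates $\la_0<\la_1$ and their prior probabilities are known, the optimal rule is a sequential probability ratio test (SPRT); see Dvoretzky, Kiefer and Wolfowitz \cite{DKW} and Peskir and Shiryaev \cite{PS}. Mei and Wang \cite{MW} removed the need for the prior probabilities by minimizing the risk under the worst choice of them. The corresponding problem for diffusions is treated by Ernst and Mei \cite{EM}.\smallskip

An observer who does not know the prior will seldom know that the intensity is one of two given numbers. We therefore ask for the minimax test when \emph{every} intensity is possible. The hypotheses are $\la\le k$ and $\la>k$, there is no indifference zone, and a wrong decision costs $\ell(\la)$. This is Wald's minimax problem \cite{Wald}. The basic example is the regret $\ell(\la)=w|\la-k|$.\smallskip

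Acceptance plans based on this criterion were computed by Breakwell \cite{Br}. DeGroot \cite{DG} proved that a symmetric SPRT is minimax for the sign of a Wiener drift $\mu$ under the losses $w|\mu|^r$, $0<r\le2$, and considered a symmetric discrete analogue. Adusumilli \cite{Ad} solved a two-armed Wiener version with regret loss. In these solutions a reflection symmetry reduces the search to one barrier and one alternative. For binomial sampling with a general threshold, Holm \cite{Holm} found tests which are asymptotically minimax as the cost of sampling tends to zero. For the Poisson process with regret loss, Lechner \cite{Le} found the Bayes test under a gamma prior. The Poisson problem has no reflection symmetry, and we know of no earlier proof that a test is exactly minimax for it.\smallskip

Our main result, Theorem \ref{main}, covers the losses
\begin{equation}\label{lin}
\ell(\la)=w_0(k-\la)^++w_1(\la-k)^+
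\end{equation}
for all $k>0$ and all $0<w_0\le w_1$. It shows that the test of \cite{MW} for the hardest pair of intensities, with an initial randomization when needed, is minimax over all $\la\ge0$ and among all sequential tests. The theorem also covers any ratio $w_0/w_1$ when observation is cheap, and concave losses under an explicit condition on the test. Some restriction is necessary: for large $w_0$ there is no saddle point with a two-point prior (Theorem \ref{counter}). For the Wiener process no such restriction is needed (Theorem \ref{wiener}).\smallskip

Trying the hardest two-point subproblem is a classical idea. The difficulty is to control the risk at all the other intensities, and this takes three steps. First, we factor the excess risk so that its sign is decided by the ratio of an occupation time to an error probability. Second, we prove that these ratios are monotone in $\la$ for suitably placed boundaries. Poisson occupation densities oscillate, and the proof rests on a total positivity property of the scale function. Third, we show that the boundaries of the hardest pair are suitably placed.\smallskip

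Section \ref{sec:for} states the problem. Section \ref{sec:aux} recalls the theory for two simple hypotheses and proves the monotonicity results. Section \ref{sec:main} contains the minimax theorems. Section \ref{sec:ill} gives the counterexample, Section \ref{sec:num} solves one case explicitly, and Section \ref{sec:con} lists what remains open.

\section{Formulation}\label{sec:for}

Under $\PP_\la$ the process $X$ is Poisson with intensity $\la\ge0$ and $X_0=0$. For a given $k>0$ we test
$$H_0:\la\le k\quad\text{versus}\quad H_1:\la>k.$$

1. A \emph{test} $\T=(\tau,d)$ consists of a stopping time and a decision $d\in\{0,1\}$ made at that time. Both may use a random variable independent of $X$. Tests are identified if they give the same law to $\tau$, $d$ and the observed path. Taking the cost per unit time to be one, the risk is
$$J(\la;\T)=\EE_\la\tau+\ell(\la)\,\PP_\la(\text{the decision is wrong}).$$
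Throughout, $\ell$ is continuous with $\ell(k)=0$. It is concave and strictly decreasing to the left of $k$, and concave and strictly increasing to the right of $k$. Cheap observation corresponds to large $\ell$.\medskip

\noindent{\bf Problem (M):} Find a test which minimizes $\sup_{\la\ge0}J(\la;\T)$.\medskip

2. A prior $\Pi^*$ and a test $\T^*$ form a \emph{saddle point} with value $v$ if
\begin{equation}\label{saddle}
J(\la;\T^*)\le v\le\int J(\la';\T)\,\Pi^*(d\la')\quad\text{for all $\la$ and all }\T.
\end{equation}
Then $\T^*$ solves Problem (M), and $\Pi^*$ is \emph{least favorable}, that is, it maximizes the Bayes risk. Moreover, once a saddle point exists, any least favorable prior and any minimax test form one.\smallskip

3. For $0\le\la_0<k<\la_1$, let $v(\la_0,\la_1)$ be the minimax risk when $\la$ is restricted to $\{\la_0,\la_1\}$. This is the problem of \cite{MW}, with randomization allowed. A maximizer of $v$ is called a \emph{hardest pair}. For any pair we write
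$$a=\ell(\la_1),\qquad b=\ell(\la_0),\qquad\delta=\la_1-\la_0,\qquad\sigma=\delta^{-1}\log(\la_1/\la_0)\in(0,\infty].$$
The case $\la_0=0$, $\sigma=\infty$ does occur, and we use the convention $0\cdot\infty=0$.

\section{Two simple hypotheses and auxiliary results}\label{sec:aux}

Let $Y_t=x+t-\sigma X_t$. Given $h\ge0$, let $\T_x$ be the SPRT which stops as soon as $Y\notin[0,h)$ and decides $d=1$ if and only if $Y<0$. The scale function $W=W_\la$ of $Y$ vanishes on $(-\infty,0)$ and is given for $x\ge0$ by
\begin{equation}\label{W}
W(x)=\sum_{0\le j\le x/\sigma}\frac{(-\la)^j(x-j\sigma)^j}{j!}e^{\la(x-j\sigma)}=1+\la K(x),\qquad K(x):=\int_{x-\sigma}^xW.
\end{equation}
Put $\bar W(x)=\int_0^xW$. For $x\le h$, the acceptance probability of $\T_x$, the expected occupation density of $Y$ before stopping, and the mean duration are
\begin{equation}\label{exit}
\frac{W(x)}{W(h)},\qquad G^h(x,z)=\frac{W(x)}{W(h)}W(h-z)-W(x-z),\qquad\frac{W(x)}{W(h)}\bar W(h)-\bar W(x);
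\end{equation}
see \cite{DKW} and \cite[Theorems 8.1 and 8.7]{Ky}.

We record some consequences. On $(0,\infty)$ we have $0\le W'\le\la W$, and $W\le1/(1-\la\sigma)$ if $\la\sigma<1$. If $\la e^{-\la\sigma}=\la^*e^{-\la^*\sigma}$, then $W_\la(x)=e^{(\la-\la^*)x}W_{\la^*}(x)$. In particular $W_1(x)=e^{\delta x}W_0(x)$, where $W_i:=W_{\la_i}$. Finally, additional jumps can only hinder acceptance, so
\begin{equation}\label{couple}
W_\la(x)/W_\la(x')\text{ is nonincreasing in $\la$ whenever }0\le x\le x'.
\end{equation}

We now describe the minimax test for a pair. Suppose first that $\delta>1/a+1/b$, and put
$$B(x)=\delta\,\frac{b-\bar W_0(x)}{W_0(x)}-1,\qquad U(x)=\int_{[0,x]}e^{\delta z}\,dW_0(z),$$
where $dW_0$ includes the unit atom at $0$. As $B(x)$ decreases from $\delta b-1$ to $0$, the function $(W_1(x)/B(x)+U(x))/\delta$ increases strictly from $b/(\delta b-1)<a$ to $\infty$. Let $h$ be the point where it equals $a$, and set
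$$B=B(h),\qquad C=(1+B)/\delta,\qquad m(dz)=C\,dW_0(z)+W_0(z)\,dz\quad\text{on }[0,h].$$
If $\delta\le1/a+1/b$, let $h=0$ and $B=b/a$, and let $m$ be the mass $b$ at $0$. In both cases define, for real $x$,
$$\psi(x)=Be^{-\delta x},\qquad R_0(x)=b-m[0,x],\qquad R_1(x)=\int_{[0,x]}\frac{m(dz)}{\psi(z)}.$$
When $h>0$, integration gives on $[0,h]$
\begin{equation}\label{R}
R_0=b-CW_0-\bar W_0,\qquad R_1=\frac CBW_1-\bar W_1=\frac1\delta\Big(\frac{W_0}{\psi}+U\Big).
\end{equation}
In both cases $R_0(h)=0$ and $R_1(h)=a$, and \eqref{exit} shows that $R_i(x)=J(\la_i;\T_x)$. We shall also use the nonnegative functions
$$g_0(x)=R_0(x-\sigma)-R_0(x),\qquad g_1(x)=R_1(x)-R_1(x-\sigma).$$

The function $R_1-R_0$ is continuous and strictly increasing on $[0,h]$, and positive at $h$. So there is exactly one $(y,p)\in[0,h]\times[0,1]$ with
\begin{equation}\label{equal}
y(1-p)=0,\qquad pR_1(y)=pR_0(y)+(1-p)b.
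\end{equation}
Here $p>0$, and $y<h$ if $h>0$. Let $\T^*=\T^*(\la_0,\la_1)$ run $\T_y$ with probability $p$ and reject $H_0$ at once otherwise. Let $\Pi^*=\Pi^*(\la_0,\la_1)$ put odds $\psi(y)$ on $\la_1$ against $\la_0$.

The next theorem is essentially the solution of \cite{PS} and \cite{MW}, completed by the usual randomization; the constant $\gamma^*$ of \cite{MW} equals $R_1(0)-R_0(0)$. We include a proof because we need uniqueness and the case $\la_0=0$.

\begin{theorem}\label{two}
The pair $(\Pi^*,\T^*)$ is the only saddle point of the problem restricted to $\{\la_0,\la_1\}$, and $v(\la_0,\la_1)=pR_1(y)$. The numbers $h,B,y,p$ and $v$ are continuous in $(\la_0,\la_1)$.
\end{theorem}

\begin{proof}
Let $V=R_0+\psi R_1$. Since $dR_0+\psi\,dR_1=0$, the function $V$ is locally Lipschitz, with $V'=-\delta\psi R_1$ and $(V/\psi)'=\delta R_0/\psi$. Thus $V\le b$, with equality exactly for $x\le0$, and $V\le a\psi$, with equality exactly for $x\ge h$.

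Under prior odds $\psi(x)$, the posterior odds are $\psi=\psi(Y_t)$ and $X$ has intensity $(\la_0+\la_1\psi)/(1+\psi)$. Hence $t+(V/(1+\psi))(Y_t)$ has drift $(\Lambda/(1+\psi))(Y_t)$, where
$$\Lambda=1+\psi+\la_0g_0-\la_1\psi g_1.$$
(At $-\infty$ both $V/(1+\psi)$ and $V/\psi$ are read as $0$.) Clearly $\Lambda>0$ on $(-\infty,0)$. On $(0,h)$ the risks satisfy
\begin{equation}\label{ode}
R_0'=-1-\la_0g_0,\qquad R_1'=\la_1g_1-1,
\end{equation}
so $\Lambda=-(R_0'+\psi R_1')=0$ there. For $x\ge h$,
$$(\Lambda/\psi)(x)=1+1/\psi(x)-\la_1a+\la_1(V/\psi)(x-\sigma)$$
is strictly increasing. Also $\Lambda(h)=0$ by continuity if $h>0$, while $\Lambda(0)=1+b/a-\delta b\ge0$ if $h=0$. So $\Lambda>0$ on $(h,\infty)$.

By optional sampling, every test has Bayes risk at least $V(x)/(1+\psi(x))$, and $\T_x$ attains this bound. A test attains it only if $Y$ spends no time outside $[0,h]$ before stopping, and the test rejects only when $Y\le0$ and accepts only when $Y\ge h$. Thus $\T_x$ is the only Bayes test for $x\ne0$. For $x=0$ the Bayes tests are the mixtures of $\T_0$ and immediate rejection.

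By \eqref{equal}, $\T^*$ is a Bayes test with equal risks, which gives a saddle point with positive value. In any saddle point the prior must then charge both intensities, and the test must be Bayes with equal risks. So uniqueness follows from that of $(y,p)$.

Finally, $W_0$ and $W_1$ are continuous in the pair, locally uniformly on $[0,\infty)$, also at $\la_0=0$. The strict monotonicity used to define $h$ and $(y,p)$ then gives the asserted continuity.
\end{proof}

For the rest of this section we fix $\sigma$, $0\le y<h$ and $0<p\le1$ with $y(1-p)=0$, and let the true intensity $\la>0$ vary. Write
$$\ep=h-y,\qquad\beta=p\,\frac{W(y)}{W(h)},\qquad\alpha=1-\beta,\qquad G(x)=p\,G^h(y,x),$$
\begin{equation}\label{M}
M_z=\int_z^{z+\sigma}G=\beta K(h-z)-pK(y-z),\qquad0\le z\le h.
\end{equation}
Thus $M_z$ is the mean time spent in a window as long as one jump. If $\sigma<\infty$, a change of the time unit makes $\sigma=1$. We assume this in the rest of the section; the statements for $y=0$ and their proofs are also valid for $\sigma=\infty$.

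The function $P(x)=e^{-\la x}W(x)$ depends on $\la$ only through $\zeta=\la e^{-\la}$. It is a polynomial in $\zeta$, and $P'(x)=-\zeta P(x-1)$. Put $\D=\zeta\partial_\zeta$ and $\kappa=1-1/\la$, so that $\dl=-\kappa\D$ on functions of $\zeta$. For $x\ge0$ define
$$S_z(x)=\frac{P(x-z)}{P(x)},\qquad\nu=\zeta S_1=-\frac{P'}{P},\qquad\omega(x)=\dl\log W(x)=x+\kappa\int_0^x\D\nu.$$
Note that $\omega(x)=x$ on $[0,1]$ and that $\omega$ is nondecreasing by \eqref{couple}.

We shall repeatedly use the following fact. The average of a nondecreasing function over an interval, with respect to a fixed measure, does not decrease when the endpoints move to the right.

\begin{lemma}\label{tp}
{\rm(1)} The function $\nu$ is nondecreasing. If $\la>1$, then $\omega'\le1+1/\la$.

{\rm(2)} Let $h>1$ and $0<z<h$. On $[0,h)$ the function $S_z(h)-S_z(x)$ is positive and nonincreasing in $x$, and $\D\log(S_z(h)-S_z(x))$ is nondecreasing in $x$.
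\end{lemma}

\begin{proof}
We have $\nu=0$ on $[0,1)$, $\nu(1)=\zeta$, and $\nu'(x)=\nu(x)(\nu(x)-\nu(x-1))$ for $x>1$. So $d\nu$ has an atom at $1$ and a positive density beyond $1$. Set $\eta(1)=1$ and $\eta=\D\log\nu'$ on $(1,\infty)$, so that $\D(d\nu)=\eta\,d\nu$. With brackets denoting $d\nu$-averages, the equation for $\nu'$ gives
\begin{equation}\label{eta}
\eta(x)=\langle\eta\rangle_{[1,x]}+\langle\eta\rangle_{(x-1,x]},\qquad x>1.
\end{equation}

We claim that $\eta$ is nondecreasing. On $(1,2)$ it equals $2/(1-\zeta(x-1))$. At $2$ it jumps upward, because the atom leaves the second average. On $[2,\infty)$ it is continuous and has a right-continuous right derivative. Suppose that $\eta$ is nondecreasing on $[1,x_0]$ for some $x_0\ge2$. At $x_0$ the first average in \eqref{eta} has a positive right derivative and the second has a nonnegative one. So $\eta$ is nondecreasing on a larger interval, and the claim follows.

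(1) In particular $\D\nu\ge0$ is nondecreasing, and for $x\ge1$
$$\D\log\nu(x)=1+\int_{x-1}^x\D\nu\le1+\D\nu(x).$$
Let $\la>1$, and let $\la^*<1$ have the same $\zeta$. The logarithmic mean of $\la$ and $\la^*$ is $1$, so $\la\la^*\le1$. Hence $\nu(x)=\la^*W_{\la^*}(x-1)/W_{\la^*}(x)\le1/\la$. This gives $\D\nu\le1/(\la-1)$, that is, $\omega'\le1+1/\la$.

(2) For $x\ge z$ we have $\log S_z(x)=\int_{x-z}^x\nu$, so $\D\log S_z$ is nondecreasing there. The measure $dS_z$ has the atom $S_z(z)$ at $z$ and the density $S_z(x)(\nu(x)-\nu(x-z))$, which is positive for $x>\max(z,1)$. Applying $\D\log$ gives $\D\log S_z(z)$ for the atom and $\D\log S_z(x)+\langle\eta\rangle_{(x-z,x]}$ for the density. This is a nondecreasing function on the support of $dS_z$, and $\D\log(S_z(h)-S_z(x))$ is its $dS_z$-average over $(x,h]$.
\end{proof}

\begin{proposition}\label{up}
Suppose that $y=0$, or that $\ep\ge1$, or that $y\le1$ and $\ep\ge1/4$. Then $M_z/\beta$ is nondecreasing in $\la$ for every $z$, and strictly increasing for $y\le z<h$. Without any of these conditions, $M_z/\beta\le W(\ep)$ when $\sigma=1$.
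\end{proposition}

\begin{proof}
For $y<x<h$ we have $G(x)/\beta=W(h-x)\le W(\ep)$, which is strictly increasing in $\la$. This settles $z\ge y$, and hence the case $y=0$.

Let $0<x<y$. Starting from $y$, the process reaches $h$ before going below $y$ with probability $1/W(\ep)$. Otherwise it first lands at some $y-\xi$, $0<\xi<1$, with density $\la W(\ep-1+\xi)/W(\ep)$, by \eqref{exit}. Each return to $y$ is a regeneration time, and the resulting geometric factor cancels in the ratio $G(x)/\beta$. Therefore
\begin{equation}\label{reg}
\frac{G(x)}{\beta}=\int_0^1W(\ep-1+\xi)f(\xi)\,d\xi,\qquad f(\xi):=\la G^y(y-\xi,x).
\end{equation}
By \eqref{W} and \eqref{exit},
\begin{equation}\label{mass}
\int_0^1f=1-W(y-x)/W(y).
\end{equation}
This proves the bound $M_z/\beta\le W(\ep)$.\smallskip

\emph{The case $\ep\ge1$.} We show that \eqref{reg} is nondecreasing in $\la$. Note that $\omega(\ep-1+\xi)\ge\xi$. Classifying paths by their number of jumps gives $f(\xi)=\la e^{\la(y-x-\xi)}\sum_nc_n\zeta^n$, where the $c_n\ge0$ do not depend on $\la$. Only $n=0$ occurs if $y\le1$. So if $\la\le1$ or $y\le1$, then $\dl f\ge-\xi f$, and the integrand in \eqref{reg} is nondecreasing.

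Now let $\la>1$ and $y>1$. Then
$$f(\xi)=\la e^{-\la x}W(y-\xi)\,[S_x(y)-S_x(y-\xi)].$$
By Lemma \ref{tp}, both $e^{\la\xi}f(\xi)$ and $\mu(\xi):=\dl\log f(\xi)+(1+1/\la)\xi$ are nondecreasing in $\xi$. Let $E$ and $\tilde E$ denote averages over $(0,1)$ with weights $f(\xi)$ and $W(\ep-1+\xi)f(\xi)$. Since $W$ increases, $\tilde E\mu\ge E\mu$. By \eqref{mass} and \eqref{couple}, $E\,\dl\log f\ge0$. Hence
$$\dl\log\frac{G(x)}\beta\ \ge\ \tilde E\mu-\frac{\tilde E\xi}\la\ \ge\ E\xi-\frac{\tilde E\xi-E\xi}\la.$$
The factor $W(\ep-1+\xi)$ varies by a ratio of at most $e^\la$. So the total variation distance between the two laws is at most $(e^{\la/2}-1)/(e^{\la/2}+1)$, and this bounds $\tilde E\xi-E\xi$. On the other hand, $E\xi$ is at least the mean for the weight $e^{-\la\xi}$. Thus
$$\la E\xi\ \ge\ 1-\frac\la{e^\la-1}\ \ge\ 1-\frac2{e^{\la/2}+1}\ \ge\ \tilde E\xi-E\xi,$$
where the middle inequality is $\la/2\le e^{\la/2}-1$.\smallskip

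\emph{The case $y\le1$, $1/4\le\ep<1$.} Put $r=(h-1)^+\le\ep$. For $z<y$, \eqref{W} and \eqref{M} give
$$\frac{M_z}\beta=\int_0^\ep e^{\la t}\,dt+\min(z,r)\,e^{\la(h-z-1)}-re^{\la(\ep-1)}.$$
If $r=0$ or $z\le r$, each term is nondecreasing in $\la$. Otherwise $y-z\le1-\ep$. Since $\partial_t(te^{\la t})\ge-e^{-2}$, the derivative in $\la$ is then at least $\ep^2/2-\ep(1-\ep)e^{-2}>0$.
\end{proof}

\begin{proposition}\label{down}
The ratio $M_z/\alpha$ is nonincreasing in $\la$ for every $z$, and strictly decreasing for $z=0$. This holds on $(0,\infty)$ if $y=0$, and on $(0,3]$ if $y>0$.
\end{proposition}

\begin{proof}
If $y=0$, then $M_z=pK(h-z)/W(h)$ is nonincreasing by \eqref{couple}, and $\alpha=1-p/W(h)$ is strictly increasing.

Let $y>0$, so that $p=1$. By \eqref{W} and \eqref{M},
\begin{equation}\label{flux}
\la M_z=G(z)+\alpha\quad(z\le y),\qquad M_z=M_y\,\frac{K(h-z)}{K(\ep)}\quad(z\ge y).
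\end{equation}
In particular $M_0/\alpha=1/\la$. The quantity $\dl\log K(x)$ is an average of $\omega$ over $(x-1,x)$, so it is nondecreasing in $x$. Hence $K(h-z)/K(\ep)$ is nonincreasing in $\la$ for $z\ge y$. By continuity in $z$, it remains to treat $0<z<y$. We may assume $h>1$, since otherwise $G(z)=0$.

For $0<x<h$, \eqref{exit} can be rewritten as $G(x)=e^{-\la\ep}W(h-x)[S_\ep(h)-S_\ep(h-x)]$. So $e^{\la x}G(x)$ is positive and nondecreasing on $(0,h)$, and
$$A(x):=\dl\log G(x)=-\ep+\omega(h-x)-\kappa\,\D\log[S_\ep(h)-S_\ep(h-x)].$$
If $\la\le1$, Lemma \ref{tp} shows that $A$ is nonincreasing. Then $\dl\log M_z\le\dl\log M_0<\dl\log\alpha$.

Let $1<\la\le3$. Now Lemma \ref{tp} shows that $A(x)+(1+1/\la)x$ is nondecreasing. Suppose, for a contradiction, that $\dl\log M_z\ge j:=\dl\log\alpha$. Differentiating the first identity in \eqref{flux} gives
\begin{equation}\label{Az}
A(z)\ge j+\rho,\qquad\rho:=M_z/G(z).
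\end{equation}
Let $L=\min(1,h-z)$. Decomposing the event of rejection at the last jump across $z$ gives
$$\alpha=\la\int_0^LG(z+\xi)\chi(\xi)\,d\xi,\qquad\chi(\xi)=1-\frac{W(z-1+\xi)}{W(z)}.$$
Here $\chi$ is nondecreasing in $\la$ and nonincreasing in $\xi$. Let $E$ and $\tilde E$ now denote averages over $(0,L)$ with weights $G(z+\xi)$ and $G(z+\xi)\chi(\xi)$. Then $\tilde E\xi\le E\xi$, and
\begin{equation}\label{j}
j\ \ge\ 1/\la+\tilde EA(z+\xi)\ \ge\ 1/\la+A(z)-(1+1/\la)E\xi.
\end{equation}
Since $G(z+\xi)\ge e^{-\la\xi}G(z)$, we have $L-E\xi\ge L^2c_\la/\rho$, where $c_\la=\int_0^1(1-t)e^{-\la t}dt\ge c_3>2/9$. Together with \eqref{Az}, \eqref{j} and $L\le1$, this yields
$$0\ \ge\ \rho-L+\Big(1+\frac1\la\Big)\frac{L^2c_\la}{\rho}\ \ge\ \rho-L+\frac{8L^2}{27\rho}.$$
The right side is positive because $8/27>1/4$. This is the required contradiction.
\end{proof}

\section{Minimax testing over all intensities}\label{sec:main}

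Fix a pair $(\la_0,\la_1)$, its test $\T^*$ and its value $v$. We now show the dependence of $\alpha$, $\beta$ and $G$ on the true intensity by a subscript. Put $\Gamma_i(\la)=\int_0^hG_\la g_i$. By Fubini's theorem,
\begin{equation}\label{Gamma}
\Gamma_0(\la)=\int M_z(\la)\,m(dz),\qquad\Gamma_1(\la)=\int M_z(\la)\,\frac{m(dz)}{\psi(z)}.
\end{equation}
The generator $\mathcal L_\la f(x)=f'(x)+\la(f(x-\sigma)-f(x))$ of $Y$ is affine in $\la$. So \eqref{ode} gives, on $(0,h)$,
$$\mathcal L_\la R_0=-1+(\la-\la_0)g_0,\qquad\mathcal L_\la R_1=-1-(\la-\la_1)g_1.$$
Dynkin's formula under $\PP_\la$ and \eqref{equal} then yield
\begin{equation}\label{key}
J(\la;\T^*)-v=\begin{cases}(\ell(\la)-b)\,\alpha_\la+(\la-\la_0)\Gamma_0(\la),&\la\le k,\\[2pt]
(\ell(\la)-a)\,\beta_\la-(\la-\la_1)\Gamma_1(\la),&\la>k.\end{cases}
\end{equation}
This leads us to the ratios
$$Q_0(\la)=\Gamma_0(\la)/\alpha_\la,\qquad Q_1(\la)=\Gamma_1(\la)/\beta_\la,\qquad s_i=Q_i(\la_i).$$

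\begin{lemma}\label{hard}
A hardest pair exists. For any hardest pair, $h>0$, $\alpha_{\la_0}>0$, and
\begin{equation}\label{tan}
\ell(\la)\le b-s_0(\la-\la_0)\quad(\la\le k),\qquad\ell(\la)\le a+s_1(\la-\la_1)\quad(\la\ge k).
\end{equation}
In particular, if $\la_0=0$, then $p<1$ and $y=0$.
\end{lemma}

\begin{proof}
We have $0<v\le\min(a,b)$, so $v\to0$ if either intensity approaches $k$. Observing for a time $t$ and rejecting if there is a jump gives $v\le t+kt\,\ell(0)+\ell(\la_1)e^{-\la_1t}$. Since $\ell$ grows at most linearly and $t$ is arbitrary, $v\to0$ as $\la_1\to\infty$, uniformly in $\la_0$. So the continuous function $v$ attains its maximum.

Let $(\la_0,\la_1)$ be a maximizer, and mark by a hat the objects belonging to a nearby pair $(\la_0,\hat\la_1)$. Then $J(\la_0;\hat\T^*)=\hat v\le v$, while the $\Pi^*$-average risk of $\hat\T^*$ is at least $v$. Therefore $J(\la_1;\hat\T^*)\ge\hat v$. By \eqref{key} for the nearby pair,
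$$(\ell(\la_1)-\ell(\hat\la_1))\,\hat\beta_{\la_1}\ge(\la_1-\hat\la_1)\,\hat\Gamma_1(\la_1).$$
Let $\hat\la_1\to\la_1$ from either side. Theorem \ref{two} and bounded convergence give $\ell'(\la_1+)\le s_1\le\ell'(\la_1-)$. By concavity this is the second inequality in \eqref{tan}. It also shows that $s_1>0$, so $h>0$.

Moving $\la_0$ instead gives
$$(\ell(\la_0)-\ell(\hat\la_0))\,\hat\alpha_{\la_0}\ge(\hat\la_0-\la_0)\,\hat\Gamma_0(\la_0).$$
Since $\Gamma_0(\la_0)>0$, the limit from the right yields $\alpha_{\la_0}>0$ and $\ell'(\la_0+)\le-s_0$. If $\la_0>0$, the limit from the left yields $-s_0\le\ell'(\la_0-)$. This proves the first inequality. If $\la_0=0$, then $\alpha_{\la_0}=1-p$, which gives the last assertion.
\end{proof}

Substituting \eqref{tan} into \eqref{key}, we obtain for a hardest pair
\begin{equation}\label{sign}
J(\la;\T^*)-v\le\begin{cases}\alpha_\la\,(\la-\la_0)\,(Q_0(\la)-Q_0(\la_0)),&0<\la\le k,\\[2pt]
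\beta_\la\,(\la-\la_1)\,(Q_1(\la_1)-Q_1(\la)),&\la>k.\end{cases}
\end{equation}
So it suffices that $Q_0$ decreases and $Q_1$ increases. The next lemma supplies the hypotheses of Propositions \ref{up} and \ref{down}.

If $y>0$, then $p=1$ and $\la_0>0$, and we may take $\sigma$ as the time unit. This multiplies intensities by $\sigma$, divides risks and levels by $\sigma$, and preserves $s_0/s_1$. In these units $\la_1=e^\delta\la_0$, and
\begin{equation}\label{units}
\la_0=\frac\delta{e^\delta-1},\qquad\frac1{\la_0\la_1}=\frac{2\cosh\delta-2}{\delta^2}\ge1+\frac{\delta^2}{12}+\frac{\delta^4}{360}.
\end{equation}

\begin{lemma}\label{locate}
Consider a hardest pair with $y>0$, in units where $\sigma=1$.

{\rm(1)} We have $k\le3$.

{\rm(2)} If $s_0\le s_1$, then $\ep\ge1/4$. If in addition $y>1$, then $\ep\ge1$.
\end{lemma}

\begin{proof}
(1) Suppose that $k>3$. Then $\la_0<1/3$ by \eqref{units}, so $1\le W_0\le3/2$ on $[0,\infty)$ and $b\le\frac32(C+h)$. At $\la=\la_0$, \eqref{flux} gives $M_z/\alpha\ge3$ for $z\le y$ and $M_z/\alpha\ge2(h-z)/\ep$ for $z\ge y$. The measure $m$ has the atom $C$ at $0$ and density at least $1$, so $s_0\ge C+h$. Now \eqref{tan} at $\la=k$ gives $k\le\la_0+b/s_0<2$, a contradiction.\smallskip

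(2) Write
$$\psi=\psi(y),\qquad\theta=\delta\ep,\qquad q=\frac{\alpha_{\la_0}}{\beta_{\la_0}}=\frac{W_0(h)}{W_0(y)}-1,\qquad u=e^\theta q.$$
Since $G_{\la_1}(x)=e^{\delta(y-x)}G_{\la_0}(x)$, we have $\psi M_z(\la_1)\le\psi(z)M_z(\la_0)$. So $\psi s_1\beta_{\la_1}\le s_0\alpha_{\la_0}$ by \eqref{Gamma}. As $\beta_{\la_1}=e^{-\theta}\beta_{\la_0}$ and $s_0\le s_1$, it follows that $\psi\le u$.

On rejection the likelihood ratio is at least $e^{\delta y}$, so $e^{\delta y}\alpha_{\la_0}\le1-\beta_{\la_1}$. Hence $Bq\le\psi(1+q-e^{-\theta})$. By \eqref{R}, $U\ge W_0$ and $R_0(y)=R_1(y)=v$,
\begin{equation}\label{both}
1+\frac1\psi\ \le\ \frac{\delta v}{W_0(y)}\ \le\ q+\psi(1+q-e^{-\theta})+\theta(1+q).
\end{equation}
These two inequalities hold for every pair with $y>0$ and $\la_0>0$. Using $\psi\le u$, we arrive at
\begin{equation}\label{nec}
1+1/u\le(u+\theta)(1+q).
\end{equation}

Suppose that $\ep<1/4$. By \eqref{units}, $\la_0\le e^{-\delta/2}\le e^{-2\theta}$, so $q\le e^{\la_0/4}-1\le0.3\,e^{-2\theta}$. The left side of \eqref{nec} is then at least $4+3\theta$, and the right side is at most $1.3(0.3+\theta)$. This is impossible.

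Suppose that $y>1$ and $\ep<1$. The function $W_0'/W_0=\la_0-\nu$ is nonnegative and nonincreasing, so
$$q\le W_0(2)/W_0(1)-1=e^{\la_0}-1-\la_0=:\bar q.$$
Put $\bar u=e^\delta\bar q=\la_0\la_1\cdot\bar q/\la_0^2$, and note that $\bar q/\la_0^2$ increases with $\la_0$. In \eqref{nec} replace $u,\theta,q$ by the upper bounds $\bar u,\delta,\bar q$, and use $(\bar u+\delta)e^{-\delta}\le e^{\bar u-1}$. We get
\begin{equation}\label{nec2}
1+1/\bar u-\delta\le\bar u\,(1+e^{\bar u-1}).
\end{equation}
If $\delta\le1$, we use $\bar u\le e-2<0.72$. The left side of \eqref{nec2} exceeds $1.38$ and the right side is below $1.27$. If $\delta>1$, then $\la_0<0.6$, so $\bar u\le0.62\,\la_0\la_1<0.58$, and the right side is below $1$. But \eqref{units} and $\delta^4\ge12\delta^2-36$ give
$$0.62/\bar u\ \ge\ 0.9+7\delta^2/60\ \ge\ 0.64\,\delta,$$
so the left side is at least $1$. Thus \eqref{nec2} fails in both cases.
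\end{proof}

We can now state the main result, in the original time units.

\begin{theorem}\label{main}
Let $(\la_0,\la_1)$ be a hardest pair, and assume one of the following.

{\rm(1)} The loss is \eqref{lin} with $w_0\le w_1$. This includes $\ell(\la)=w|\la-k|$ for all $w,k>0$.

{\rm(2)} The loss is \eqref{lin}, and $w_1$ exceeds a constant depending only on $k$ and $w_0/w_1$.

{\rm(3)} The loss is as in Section \ref{sec:for}, and $y=0$, or $h-y\ge\sigma$, or $s_0\le s_1$.

\noindent Then $\T^*(\la_0,\la_1)$ is the unique solution of Problem {\rm(M)}, the two-point prior $\Pi^*(\la_0,\la_1)$ is the unique least favorable distribution, and
$$\inf_\T\,\sup_{\la\ge0}J(\la;\T)=v(\la_0,\la_1).$$
The risk of $\T^*$ attains this value only at $\la_0$ and $\la_1$.
\end{theorem}

\begin{proof}
Assume (3). By \eqref{Gamma}, Lemma \ref{locate} and Propositions \ref{up} and \ref{down}, $Q_0$ is strictly decreasing on $(0,k]$ and $Q_1$ is strictly increasing. If $p<1$, then $Q_0$ is continuous at $0$ and \eqref{sign} holds there too. If $p=1$, then $\la_0>0$, and \eqref{key} gives $J(0;\T^*)-v=-\la_0\Gamma_0(0)<0$. So \eqref{sign} shows that $J(\la;\T^*)<v$ for all $\la\notin\{\la_0,\la_1\}$. Together with Theorem \ref{two}, this is \eqref{saddle}. Every least favorable prior is carried by the maximizers of $J(\cdot\,;\T^*)$, so both uniqueness statements follow from Theorem \ref{two}.\smallskip

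Assume (1). If $y>0$, then $\la_0>0$, and \eqref{tan} forces $s_i=w_i$. So (3) holds.\smallskip

For (2), fix $k$ and $w_0/w_1$, and suppose that (3) fails. In units where $\sigma=1$ we have $\ep<1$, so Proposition \ref{up} gives $s_1\le aW_1(\ep)\le ae^{1+\delta}$. Since $a=s_1(\la_1-k)<s_1\delta$, we get $\delta e^{1+\delta}>1$. Hence $\log(\la_1/\la_0)>1/4$.

Return to the original units. The likelihood ratio test at a fixed time $t$ has error probabilities at most $\exp(-t(\sqrt{\la_1}-\sqrt{\la_0})^2/2)\le e^{-c\la_1t}$, for an absolute constant $c>0$. Therefore $v\le t+(w_0+w_1)\la_1e^{-c\la_1t}$. As $\la_1>k$, this gives $v=O(\log w_1)$ as $w_1\to\infty$.

Now consider the pair $k\pm w_1^{-1/3}$. Its losses are of order $w_1^{2/3}$, and its Kullback--Leibler rate is of order $w_1^{-2/3}$. By Wald's inequality, the divergence between the two laws of $d$ is at most this rate times the mean duration. So every test either has an error probability at least $1/4$ or has a mean duration of order at least $w_1^{2/3}$. The value of this pair is thus of order at least $w_1^{2/3}$. For large $w_1$ this contradicts the maximality of $v(\la_0,\la_1)$.
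\end{proof}

The theorem also solves a nonparametric problem. The thinning used below is the continuous-time form of Schlag's device \cite{Sch} of replacing bounded outcomes by binary ones.

\begin{corollary}
Suppose that the observed process is an increasing pure jump L\'evy process with an arbitrary unknown L\'evy measure $F$ on $(0,1]$, and that the hypotheses and the loss concern its mean rate $\la=\int x\,F(dx)$. Under any condition of Theorem \ref{main}, the minimax risk is $v(\la_0,\la_1)$. It is attained by retaining each jump of size $x$ with probability $x$ and applying $\T^*$ to the count of retained jumps.
\end{corollary}

\begin{proof}
The count is a Poisson process of intensity $\la$, which gives the upper bound. The model contains all Poisson processes, which gives the lower bound.
\end{proof}

For the Wiener process the same method needs no side condition.

\begin{theorem}\label{wiener}
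Let $X$ be a Wiener process with unit variance and unknown drift $\la\in\mathbb R$, and let $\ell$ be any loss on $\mathbb R$ with the properties stated in Section \ref{sec:for}. Then the least favorable distribution is unique and has two atoms, and the unique minimax test is a nonrandomized SPRT.
\end{theorem}

\begin{proof}
Put $\bar\la=(\la_0+\la_1)/2$ and $Y_t=x+\bar\la t-X_t$. Formula \eqref{exit} holds with $W(x)=2\int_0^xe^{2(\la-\bar\la)t}dt$, and again $W_1=e^{\delta x}W_0$. Since now $W(0)=0$, the construction leading to \eqref{R} works for all $a,b>0$ and gives $0<y<h$, $p=1$. In the proof of Theorem \ref{two}, $V$ is $C^1$ and piecewise $C^2$, and $\Lambda$ equals $0$ on $(0,h)$ and $1+\psi$ outside $[0,h]$. So that theorem remains true.

The generator is $\frac12f''+(\bar\la-\la)f'$, so \eqref{key} holds with $g_0=-R_0'>0$ and $g_1=R_1'>0$. A hardest pair exists because $v\le\min(a,b)$ and $v\le t+(a+b)e^{-\delta^2t/8}$ for every $t$. The proofs of \eqref{tan} and \eqref{sign} are unchanged. Finally, \eqref{exit} gives
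$$\frac{G_\la(x)}{\beta_\la}=\begin{cases}W(h-x),&y\le x<h,\\ W(\ep)\,\big(1-W(y-x)/W(y)\big),&0<x<y.\end{cases}$$
This is strictly increasing in $\la$, since $W$ is and \eqref{couple} still holds. Reflecting the interval shows that $G_\la(x)/\alpha_\la$ is strictly decreasing. So $Q_1$ increases and $Q_0$ decreases strictly, and we conclude as in Theorem \ref{main}.
\end{proof}

\section{Illustrative example}\label{sec:ill}

In view of Theorem \ref{wiener}, one might expect the conditions in Theorem \ref{main} to be removable. They are not, even for linear losses.

\begin{theorem}\label{counter}
Consider the Poisson problem with loss \eqref{lin}, and fix $k$ and $w_1$. For all sufficiently large $w_0$, there is no saddle point whose prior is carried by at most two points.
\end{theorem}

\begin{proof}
Suppose that such saddle points exist along a sequence $w_0\to\infty$. Their values are positive, so their atoms satisfy $\la_0<k<\la_1$. By Theorem \ref{two} the tests are $\T^*(\la_0,\la_1)$. The pairs are hardest pairs, and $J(\la;\T^*)\le v$ for all $\la$. Write $N(\la)=\EE_\la\tau$, $n=y/\sigma$, $\theta=\delta\ep$ and $\psi=\psi(y)$.\smallskip

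\emph{Step 1: $v\to\infty$.} If $v$ stays bounded along a subsequence, then $\alpha_{k/2}\to0$. For fixed $\la>k$, Wald's inequality and $N(\la)\le v$ then give $\alpha_\la\to0$. So $\liminf v\ge\ell(\la)$ for every $\la>k$, which is absurd.

Since $v\le a$, it follows that $\la_1\to\infty$. Hence $\delta\sim\la_1$, $\delta v\to\infty$, $\la_1\sigma\to\infty$ and $\la_0\sigma\to0$, and $W_0\to1$ uniformly on $[0,\infty)$.

For $\la\sigma>1$, let $\la^*<\la$ satisfy $\la^*e^{-\la^*\sigma}=\la e^{-\la\sigma}$. The properties of $W$ listed in Section \ref{sec:aux} give
\begin{equation}\label{b}
(1-\la^*\sigma)\,e^{-(\la-\la^*)\ep}\le\beta_\la/p\le e^{-(\la-\la^*)\ep}.
\end{equation}
Thus $\log(\beta_{t\la_1}/p)=-t\theta(1+o(1))+o(1)$ for each fixed $t>0$.

Next, $\la N(\la)=\EE_\la X_\tau$. When $\T_y$ rejects, $\max(n,1)\le X_\tau\le n+1+\tau/\sigma$. When it accepts, $X_\tau\le\tau/\sigma$. So
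\begin{equation}\label{N}
\max(n,1)\,(p-\beta_\la)\le\la N(\la)\le(n+1)(p-\beta_\la)+N(\la)/\sigma.
\end{equation}

\emph{Step 2: $\theta$ is bounded.} If $\theta\to\infty$ along a subsequence, then \eqref{b} and \eqref{N} eventually give both $N(\la_1/3)>N(\la_1)$ and $\ell(\la_1/3)\beta_{\la_1/3}>a\beta_{\la_1}$. This contradicts $J(\la_1/3;\T^*)\le v$. We may therefore assume that $\theta\to\theta_*<\infty$.\smallskip

\emph{Step 3: $\theta_*\ge\frac12\log3$.} If $y=0$, then \eqref{R} gives both $\delta v\le1+1/B$ and $\delta v\le\delta b\le W_0(h)(1+B+\theta)$. These are incompatible with $\delta v\to\infty$. So eventually $y>0$, $p=1$ and $\la_0>0$. Since $q\to0$, \eqref{both} now shows that $\psi\to\infty$. Moreover,
$$0\le a-v=\int_{(y,h]}\frac{m(dz)}{\psi(z)}\le\frac{e^\theta v}\psi,$$
so $a\sim v$.

The inequality $\ell(2\la_1)\beta_{2\la_1}\le v$ then gives $2e^{-2\theta_*}\le1$, so $\theta_*>0$. Hence $N(\la_1)=v-a\beta_{\la_1}\sim v(1-e^{-\theta_*})$, and \eqref{N} shows that $n\sim\la_1v\to\infty$. Applying \eqref{N} at $2\la_1$, we obtain
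$$1\ge\lim\frac{J(2\la_1;\T^*)}v=2e^{-2\theta_*}+\frac{1-e^{-2\theta_*}}2,$$
which is the claim.\smallskip

\emph{Step 4: $\theta_*\le\frac12$.} Fix $t>0$ and choose $\la$ with $\la\sigma=t/(1-e^{-t})$, so that $(\la-\la^*)\sigma=t$. Note that $\ep/\sigma\to0$ and $n\ep\sim\theta_*v$. By Wald's identity and \eqref{b},
$$(\la\sigma-1)N(\la)=\EE_\la(y-Y_\tau)\ge y(1-e^{-t\ep/\sigma})-\ep\sim t\,\theta_*v.$$
As $N(\la)\le v$, this gives $\theta_*\le(1-e^{-t})^{-1}-t^{-1}$. Now let $t\downarrow0$.\smallskip

Steps 3 and 4 contradict each other, because $\log3>1$.
\end{proof}

\section{Numerical example}\label{sec:num}

Let $k=1$ and $\ell(\la)=|\la-1|$. We show that the least favorable distribution is carried exactly by $\la_0=0$ and $\la_1=3$. For this pair $b=1$, $a=2$, $\delta=3$, and $W_0=U=1$ on $[0,\infty)$. With $\theta=3h$, the equations for $B$ and $h$ read
$$B=2-\theta,\qquad e^\theta=5(2-\theta).$$
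So $\theta\approx1.2804$, $B\approx0.7196$ and $h\approx0.4268$. On $[0,h]$ we have $R_0(x)=h-x$ and $R_1(x)=(1+e^{3x}/B)/3$. Since $R_1(0)>R_0(0)$, \eqref{equal} gives $y=0$ and $p=3B/(1+B)^2\approx0.7301$. Next,
$$s_1=\int_0^he^{3(h-x)}R_1(x)\,dx=\frac{5\theta+5B-1}9=1,\qquad s_0=\frac{p\,(h-h^2/2)}{1-p}\approx0.91<1.$$
Thus \eqref{tan} holds. When $y=0$ and $p<1$, the proof of Theorem \ref{main} uses no other consequence of the pair being hardest, so its conclusions apply.

The minimax test declares $\la>1$ at once with probability $1-p\approx0.2699$. Otherwise it observes for at most $h$ units of time, and declares $\la>1$ if and only if a jump occurs. The minimax risk is $1/(1+B)\approx0.5815$, which is also the least favorable probability of $\la=0$. By uniqueness, no nonrandomized test is minimax.

\section{Concluding remarks}\label{sec:con}

For regret loss, the composite minimax problem for a Poisson intensity reduces exactly, at every cost of observation, to maximizing the function $v(\la_0,\la_1)$ of two variables. Several questions remain open. We have not determined the largest ratio $w_0/w_1$ for which the reduction holds at every cost, nor the minimax test in the range of Theorem \ref{counter}. The generator of a Bernoulli random walk is also affine in the parameter, so an analogue of \eqref{key} is available for any threshold. Such a walk can overshoot both boundaries, however, and Propositions \ref{up} and \ref{down} would need new proofs.

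\end{document}
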